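# Retargetable Decision-Makers Can Give Up Power, But Only Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts of power-seeking AI rest in part on a counting theorem. If an agent can be retargeted from one set of options to another in $n$ ways, then the permutations of any utility function favor the second set at least $n$ to $1$ [Turner and Tadepalli, 2022]. We ask in what sense the favored set must be more powerful. For optimal agents choosing among lotteries over $d$ outcomes, we classify the continuous measures of power which never decrease under $n$-fold retargeting. When $n<d$, only the constant measures qualify, and a chain of retargetable choices can lead from almost total control to almost none. However, power cannot be lost quickly. When the retargeting permutations are fixed, each choice keeps a $1-1/n$ fraction of the agent's power under every exchangeable prior, and this constant is optimal. An orbit-level tendency alone is weaker: for large $d$, its worst-case loss has order $\min\{1,(\log d)/n\}$.

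## 1 Introduction

Omohundro [2008] and Bostrom [2014] suggest that agents with very different goals will all find power useful. Turner et al. [2021] make this precise by measuring power as average optimal value. They show that when one set of options contains a copy of another, the larger set tends both to be more powerful and to be chosen.

Turner and Tadepalli [2022] isolate the property which drives the choice. If permuting a decision-maker's parameters turns each preference for $A$ into $n$ distinct preferences for $B$, then most parameters prefer $B$. This criterion, *retargetability*, mentions neither copies nor power. Does it still point towards power, under any definition of power?

We show that it generally does not. The only attainable utilities which $n$-fold retargetability protects are those of goals with at most $n$ distinct permutations (Theorem 4.2). On the other hand, retargetability by fixed permutations forces the favored set to be *nearly* as powerful as the rejected one, and we find the exact constant (Theorem 5.1). Neither result assumes any symmetry in the environment.

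Section 2 gives a three-outcome example, and Section 3 states the definitions. Section 4 determines where retargetable choices can lead. Section 5 determines how much power one choice can cost.

## 2 Most utility functions can prefer the less powerful room

An agent enters one of two rooms, each leading to the same three terminal states. In either room, it names a target state $i$ and a different fallback state $j$. It reaches the target with probability $\lambda_i$, and the fallback otherwise. The left room has $\lambda=(1,0.5,0.5)$, and the right room has $\lambda=(0.6,0.6,0.6)$.

An optimal agent targets its favorite state and falls back on its second favorite. It goes left exactly when its unique favorite is state 1.

| Utility function | Value of left | Value of right |
|---|---|---|
| $(10,5,0)$ | **10** | 8 |
| $(10,0,5)$ | **10** | 8 |
| $(5,10,0)$ | 7.5 | **8** |
| $(0,10,5)$ | 7.5 | **8** |
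| $(5,0,10)$ | 7.5 | **8** |
| $(0,5,10)$ | 7.5 | **8** |
| Average | **25/3** | 8 |

*Table 1: Two-thirds of the orbit goes right, although the left room has greater average optimal value.*

Whenever the agent goes left, exchanging the utility of state 1 with that of state 2 or state 3 sends it right. Optimal choice is therefore 2-retargetable from left to right. Yet the left room has the greater average success probability, so it has greater average value on every orbit with a unique favorite.

The example raises two questions. Can such losses accumulate until almost nothing remains? How large can a single loss be?

## 3 Formal notions of retargetability and power

Fix $d\ge3$ outcomes and an integer $n\ge1$. Let $\Delta\subset\mathbb R^d$ be the set of lotteries, and let $\Delta^\circ$ contain those with all entries positive. Write $e_1,\dots,e_d$ for the certain outcomes and $c$ for the uniform lottery.

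An *option set* is a nonempty finite $X\subset\Delta$. It is *full-dimensional* if its convex hull has dimension $d-1$. Its optimal value for a utility function $u\in\mathbb R^d$ is
$$V_X(u):=\max_{x\in X}x^\top u.$$

Let the symmetric group $S_d$ act on a parameter set $\Theta$, and let $f(X\mid\theta)$ be real-valued. We say that $\theta$ *prefers* $B$ to $A$ when $f(B\mid\theta)>f(A\mid\theta)$.

**Definition 3.1 (Orbit-level tendency [Turner and Tadepalli, 2022]).** There is an *$n$-fold tendency* from $A$ to $B$ when, in every orbit of $\Theta$, at least $n$ times as many parameters prefer $B$ as prefer $A$.

**Definition 3.2 (Uniform retargetability).** Let $D$ be the set of parameters which prefer $A$. The function $f$ is *uniformly $n$-retargetable* from $A$ to $B$ if there are $\phi_1,\dots,\phi_n\in S_d$ such that the sets $\phi_iD$ are pairwise disjoint and all their elements prefer $B$.

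Turner and Tadepalli's *$n$-retargetability* (their Definition 3.5) allows different permutations for different orbits. It implies an $n$-fold tendency (their Theorem 3.6). Their *simple* retargetability is Definition 3.2 with $n=1$, and their results on set copies also use fixed permutations.

Unless stated otherwise, $\Theta=\mathbb R^d$ and $f(X\mid u)=V_X(u)$. This describes an optimal agent offered $A\cup B$. In this case, we write $A\to_nB$ for uniform $n$-retargetability.

**Definition 3.3 (Power under a prior).** A *prior* is a distribution $\mathcal D$ on $\mathbb R^d$ with finite first moment. It is *exchangeable* if it is invariant under $S_d$. Let
$$\mathrm{Power}_{\mathcal D}(X):=\mathbb E_{u\sim\mathcal D}\big[V_X(u)-c^\top u\big].$$

This is the average optimal value of Turner et al. [2021], minus a baseline which does not depend on $X$. Under an exchangeable prior, an agent with only one option has zero power. The *indicator prior* is uniform on $e_1,\dots,e_d$.

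We do not want our conclusions to depend on this particular definition, so we also consider a much larger class.

**Definition 3.4 (Power measures).** A *power measure* is any real function $\Pi$ on option sets which is continuous in Hausdorff distance. It *respects* a relation if $\Pi(A)\le\Pi(B)$ whenever the relation holds from $A$ to $B$.

Examples include every $\mathrm{Power}_{\mathcal D}$, the volume of the convex hull, and the capacity of the channel from options to outcomes.

## 4 Retargetable choices can lead almost anywhere

### 4.1 The power measures which respect retargetability

Let $Z_n$ be the set of utility functions whose orbits have at most $n$ elements. Such a utility function cannot be outvoted $n$ to $1$ within its own orbit. Therefore, an $n$-fold tendency from $A$ to $B$ forces $V_A\le V_B$ on $Z_n$. Apart from boundary cases, this is the only constraint on where repeated retargeting can lead.

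**Theorem 4.1 (Chains of retargetable choices).** Let $A\subset\Delta^\circ$ and let $B$ be full-dimensional. If $V_A(u)<V_B(u)$ for every nonconstant $u\in Z_n$, then there are option sets with
$$A=X_0\to_nX_1\to_n\cdots\to_nX_m=B.$$

*Proof outline (full proof in Appendix A).* Each utility function which must lose value has at least $n+1$ permutations, so a small neighborhood of it has $n+1$ disjoint translates. We split $V_B-V_A$ into pieces, each positive outside one such neighborhood. We then realize small multiples of these pieces, in rotation, by exchanging Minkowski summands. ∎

Every nonconstant utility function has at least $d$ permutations, so the hypothesis on $Z_n$ is vacuous when $n<d$. For example, an agent can start with the ability to obtain any outcome with probability above $1-\epsilon$, and finish unable to change any probability by more than $\epsilon$. Every step is favored at least $d-1$ to $1$ on every orbit.

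**Theorem 4.2 (Classification of power measures).** For a power measure $\Pi$, the following are equivalent.

1. $\Pi$ respects uniform $n$-retargetability.
2. $\Pi$ respects $n$-retargetability.
3. $\Pi$ respects $n$-fold tendencies.
4. $\Pi(A)\le\Pi(B)$ whenever $V_A\le V_B$ on $Z_n$.

**Corollary 4.3 (Few measures respect retargetability).**

1. If $n<d$, only constant power measures respect $n$-retargetability.
2. If $d\le n<\binom d2$, a power measure respects it exactly when the measure is a nondecreasing function of the $2d$ numbers $\max_{x\in X}x_s$ and $-\min_{x\in X}x_s$.
3. $\mathrm{Power}_{\mathcal D}$ respects it exactly when $\mathcal D(Z_n)=1$. If $\mathcal D$ has a density, this requires $n\ge d!$.

### 4.2 Chains for a range of decision-making procedures

A *monotone rule* assigns to each finite menu and each $u$ a probability distribution $p$ on the menu, such that $p(x)\ge p(y)$ whenever $x^\top u\ge y^\top u$. Examples include uniform choice among optimal lotteries, Boltzmann choice, best-of-$k$ choice, and quantilizing with a uniform base. Satisficing also qualifies, if the agent chooses uniformly when nothing meets its threshold.

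**Proposition 4.4 (One chain serves every monotone rule).** The chain in Theorem 4.1 can be chosen, and then enlarged without changing any convex hull, so that the following holds. For every $t$, the choice probabilities of every monotone rule on the menu $X_{t-1}\cup X_t$ are uniformly $n$-retargetable from $X_{t-1}$ to $X_t$.

The number of options grows along the enlarged chain, even as the agent's control over the outcome disappears.

### 4.3 Retargeting distributions recovers average optimal value

A stronger hypothesis takes $\Theta$ to be the bounded-support distributions over utility functions, with $f(X\mid\mathcal D)=\mathbb E_{u\sim\mathcal D}V_X(u)$. This changes the classification.

**Theorem 4.5 (Classification for distributional parameters).** For this $\Theta$ and $f$, the following are equivalent for a power measure $\Pi$.

1. $\Pi$ respects simple retargetability.
2. $\Pi$ respects 1-fold tendencies.
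3. $\Pi(A)\le\Pi(B)$ whenever $\mathrm{Power}_{\mathcal D}(A)\le\mathrm{Power}_{\mathcal D}(B)$ for every exchangeable $\mathcal D$.

In this setting, average optimal value can be derived from retargetability: every compatible measure is a monotone function of the exchangeable averages. Set copies do produce tendencies over distributions [Turner and Tadepalli, 2022, Lemma D.3], which explains why choice and power agree in the copy-based theorems.

## 5 Retargetability limits how quickly power is lost

### 5.1 Fixed permutations give an exact bound

We return to $\Theta=\mathbb R^d$. Retargetability only compares signs of value differences, so one might expect that the outvoted utility functions could lose arbitrarily much. Convexity of optimal value prevents this.

**Theorem 5.1 (Retargetable choices keep most of the agent's power).** If $A\to_nB$, then for every exchangeable prior,
$$\mathrm{Power}_{\mathcal D}(B)\ge\Big(1-\frac1n\Big)\mathrm{Power}_{\mathcal D}(A\cup B).$$
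For every $n<d$, the constant cannot be increased, even if $A\cup B$ is replaced by $A$.

*Proof outline (full proof in Appendix B).* Take utility functions from two different translates of the set which prefers $A$. No positive combination of them lies in both translates. This forces a product inequality between their losses and the regrets they suffer from each other's optimal lotteries. We average that inequality over two independent draws from the prior. ∎

**Corollary 5.2 (Halving power takes order $n$ steps).** Let $n\ge2$. Under any exchangeable prior, a $\to_n$ chain needs at least $(n-1)\ln2$ steps to halve a positive power. For $d=n+1$ and the indicator prior, some chain does so in $n+1$ steps.

### 5.2 Orbit-level tendencies alone give weaker protection

Theorem 5.1 uses more than the orbit counts which retargetability implies. With only those counts, the loss depends on the number of outcomes.

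**Theorem 5.3 (Worst-case loss under a tendency).** If there is an $n$-fold tendency from $A$ to $B$, then for every exchangeable prior,
$$\mathrm{Power}_{\mathcal D}(B)\ge\Big(1-\frac{8(1+\ln d)}{n+1}\Big)\mathrm{Power}_{\mathcal D}(A\cup B).$$
Conversely, whenever $d\ge8(n+1)^2$, there is an $n$-fold tendency from some $A$ to some $B$ such that, under the indicator prior,
$$\mathrm{Power}_{\mathcal D}(A)\ge\Big(1+\frac{\ln d}{2(n+1)}\Big)\mathrm{Power}_{\mathcal D}(B)>0.$$

In this range of $d$, the worst-case fraction of power lost thus has order $\min\{1,(\ln d)/n\}$. For any fixed $n$, a single choice which is favored $n$ to $1$ on every orbit can surrender almost all of the agent's power. By Theorem 5.1, such a choice is not even uniformly 2-retargetable.

The dependence on $d$ disappears for well-behaved priors, such as those with i.i.d. uniform or Gaussian utilities.

**Theorem 5.4 (Loss under log-concave priors).** Let $\mathcal D$ be exchangeable, log-concave, and centrally symmetric about its mean. If $n\ge2$ and there is an $n$-fold tendency from $A$ to $B$, then
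$$\mathrm{Power}_{\mathcal D}(B)\ge\Big(1-\frac{4}{(n+1)\ln\frac{n+1}2}\Big)\mathrm{Power}_{\mathcal D}(A\cup B).$$
A relative loss of order $1/(n\ln n)$ occurs for a uniformly $n$-retargetable pair under the standard Gaussian prior with $d=n+1$.

## 6 Discussion

### 6.1 Prior work

Turner et al. [2021] and Turner and Tadepalli [2022] derive both greater power and a tendency to choose from set copies. We instead ask what the tendency, or the retargetability behind it, implies about power. The closest earlier result concerns the opposite implication: Turner et al. [2021, Appendix B] show that an action can tend to seek power without tending to be optimal. They also use the observation that a parameter with a trivial orbit cannot be outvoted.

Krakovna and Kramár [2023] apply retargetability to training-compatible goals. Tarsney [2025] studies sets of lotteries under symmetric priors. He proves that several power relations are instrumentally convergent, and that no convergent goal orders all options. Our classification concerns the converse requirement, that power rise whenever the tendency holds. Thorstad [2026] questions the step from power-seeking theorems to catastrophic risk. We know of no earlier classification of this kind, nor of an earlier bound on power from retargetability alone.

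Several of our methods have classical sources. Theorem 4.1 is analogous to McKelvey's [1976] chaos theorem for majority voting, with each step required to win a supermajority in all orbits at once. The density of differences of support functions is standard [Schneider, 2014]. Theorem 5.3 adapts Stein's [1961] method of summing random translates to prove a weak-type inequality. Theorem 5.4 adapts the proof of Borell's [1974] lemma.

### 6.2 Future work and limitations

Theorem 5.1 assumes fixed permutations. When they may depend on the orbit and $n<d$, our results place the worst-case relative loss between $1/n$ and $8(1+\ln d)/(n+1)$. We do not know its exact value.

Our constructions use option sets which share outcomes. Restricting to sets with disjoint supports could change the classification, although the bounds of Section 5 would still apply. Each link in a chain is also a separate binary choice. We do not claim that an agent planning over the whole chain would follow it.

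### 6.3 Conclusion

For $n<d$, no nonconstant continuous notion of power respects $n$-fold retargetability over utility functions. Retargetability by fixed permutations does guarantee that the favored options provide at least a $1-1/n$ fraction of the power of the whole menu.

## Broader impacts

These results may help researchers state the assumptions behind arguments about power-seeking. They do not show that trained agents are safe, and they leave the copy-based arguments for shutdown avoidance intact.

## Appendix A Theoretical results on chains

Let $H:=\{u:\sum_su_s=0\}$, and let $\mathbb S$ be its Euclidean unit sphere. For option sets $A$ and $B$, the function $V_B-V_A$ is positively homogeneous and is unchanged by adding a constant to $u$. It is therefore determined by its restriction to $\mathbb S$. For nonconstant $u$, let $\hat u\in\mathbb S$ be obtained by centering and normalizing. This operation commutes with permutations.

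We define $V_K$ in the same way for any nonempty finite $K\subset\mathbb R^d$. Sums of sets are Minkowski sums, so $V_{\alpha K+\beta L}=\alpha V_K+\beta V_L$ for $\alpha,\beta\ge0$. The space $C(\mathbb S)$ carries the uniform norm.

### A.1 General results on interpolating option sets

**Lemma A.1 (Value differences are dense).** The functions $V_K-V_L$, for nonempty finite $K,L\subset H$, are dense in $C(\mathbb S)$.

*Proof.* These functions form a vector space. It is closed under maxima, because
$$\max(V_K-V_L,\ V_{K'}-V_{L'})=V_{(K+L')\cup(K'+L)}-V_{L+L'}.$$
It also contains a function taking any prescribed values at two distinct points of $\mathbb S$. For linearly independent points, use a linear functional. For $\pm v$, combine $v^\top u$ and $|v^\top u|$. The lattice form of the Stone–Weierstrass theorem now gives density. ∎

Call $\mathcal G\subset C(\mathbb S)$ *admissible* if it is open, is closed under multiplication by positive scalars, and contains every strictly positive function.

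**Lemma A.2 (Interpolation).** Let $\mathcal G$ be admissible, let $A\subset\Delta^\circ$, and let $B$ be full-dimensional. Suppose $V_B-V_A=g_1+\dots+g_k$ on $\mathbb S$, with every $g_i\in\mathcal G$. Then there is a finite sequence of option sets from $A$ to $B$ whose consecutive value differences lie in $\mathcal G$. Every set after $A$ is full-dimensional.

*Proof.* The case $k=1$ is immediate, so assume $k\ge2$. Choose $b$ in the relative interior of the convex hull of $B$. For $0<\epsilon<1$, let $B':=(1-\epsilon)B+\epsilon b$. Then $B'\subset\Delta^\circ$, and $V_B-V_{B'}>0$ on $\mathbb S$.

For $i<k$, use Lemma A.1 to approximate $g_i$ by $g_i':=V_{K_i}-V_{L_i}$. Set
$$g_k':=V_{B'}-V_A-\sum_{i<k}g_i'.$$
Since $\mathcal G$ is open, all $g_i'$ lie in $\mathcal G$ when $\epsilon$ and the approximation errors are small. By adding a large multiple of $\{e_1-c,\dots,e_d-c\}$ to both $K_i$ and $L_i$, we may also assume $V_{K_i},V_{L_i}>0$ on $\mathbb S$.

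For $0\le t\le M$ and $0\le j<k$, define
$$Y_{t,j}:=\Big(1-\frac tM\Big)A+\frac tMB'+\frac1M\big(K_1+\dots+K_j+L_{j+1}+\dots+L_{k-1}\big).$$
The convex hull of $A\cup B'$ is a compact subset of $\Delta^\circ$, so these are all option sets when $M$ is large. They are full-dimensional because the last summand has positive value throughout $\mathbb S$. Consider the sequence
$$A,\ Y_{0,0},\dots,Y_{0,k-1},\ Y_{1,0},\dots,Y_{M-1,k-1},\ Y_{M,0},\ B.$$

The step from $Y_{t,j-1}$ to $Y_{t,j}$ has value difference $g_j'/M$. The step from $Y_{t,k-1}$ to $Y_{t+1,0}$ has difference $g_k'/M$. The first step has difference $\frac1M\sum_iV_{L_i}>0$. The last has difference $V_B-V_{B'}-\frac1M\sum_iV_{L_i}$, which is positive for large $M$. All of these lie in $\mathcal G$. ∎

### A.2 Particular results on retargetability

Let $\mathcal G_n$ consist of the $g\in C(\mathbb S)$ for which there are $\phi_0=\mathrm{id},\phi_1,\dots,\phi_n$ making the sets $\phi_i\{g\le0\}$ pairwise disjoint. Disjointness says that $\max(g\circ\phi_i^{-1},g\circ\phi_j^{-1})>0$ for all $i\ne j$. Since $\mathbb S$ is compact, this is an open condition on $g$. Hence $\mathcal G_n$ is admissible.

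If $g=V_Y-V_X\in\mathcal G_n$, then $X\to_nY$. Indeed, any $u$ which prefers $X$ is nonconstant and has $\hat u\in\{g\le0\}$. Disjointness then shows that $\phi_iu$ prefers $Y$ for $i\ge1$, and that different $\phi_i$ give disjoint images.

**Proof of Theorem 4.1.** Let $h:=V_B-V_A$ on $\mathbb S$. If $h>0$, one step suffices. Otherwise, every $v\in\{h\le0\}$ lies outside $Z_n$, so it has $n+1$ distinct images, including itself. It therefore has an open neighborhood in $\mathbb S$ whose corresponding $n+1$ translates are disjoint. Cover the compact set $\{h\le0\}$ by finitely many such neighborhoods $U_1,\dots,U_k$.

Let $\beta_i(u)$ be the distance from $u$ to $\mathbb S\setminus U_i$. The sum $\sum_i\beta_i$ has a positive minimum on $\{h\le0\}$. Thus $r:=h+N\sum_i\beta_i$ is strictly positive on $\mathbb S$ for large $N$. Now
$$h=\sum_{i=1}^k\Big(\frac rk-N\beta_i\Big).$$
The $i$th summand is positive outside $U_i$, so it lies in $\mathcal G_n$. Apply Lemma A.2. ∎

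**Proof of Theorem 4.2.** Suppose there is an $n$-fold tendency from $A$ to $B$. If $u$ prefers $A$, then its orbit contains at least $n$ other elements, so $u\notin Z_n$. This proves $4\Rightarrow3$. The implications $3\Rightarrow2\Rightarrow1$ hold because uniform retargetability implies retargetability, which implies a tendency.

For $1\Rightarrow4$, suppose $V_A\le V_B$ on $Z_n$. For $0<\epsilon<1$, define
$$A_\epsilon:=(1-\epsilon)A+\epsilon c,\qquad B_\epsilon:=(1-\epsilon)B+\epsilon\{e_1,\dots,e_d\}.$$
Then $A_\epsilon\subset\Delta^\circ$ and $B_\epsilon$ is full-dimensional. On $\mathbb S$,
$$V_{B_\epsilon}(u)-V_{A_\epsilon}(u)=(1-\epsilon)\big(V_B(u)-V_A(u)\big)+\epsilon\max_su_s,\tag{1}$$
and the last term is strictly positive. Theorem 4.1 gives a chain from $A_\epsilon$ to $B_\epsilon$, so $\Pi(A_\epsilon)\le\Pi(B_\epsilon)$. Let $\epsilon\to0$. ∎

**Proof of Corollary 4.3.** A nonconstant $u$ has a level set of some size $k$ with $1\le k<d$, so its orbit has at least $\binom dk\ge d$ elements. For $n<d$, the condition $V_A\le V_B$ on $Z_n$ therefore holds for all pairs. This proves item 1.

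A utility function with at least three values has at least $d(d-1)$ permutations. Hence, for $d\le n<\binom d2$, the nonconstant elements of $Z_n$ are the positive affine transformations of the vectors $\pm e_s$. This proves item 2.

For item 3, $\mathcal D(Z_n)=1$ immediately gives condition 4 of Theorem 4.2. Suppose instead that $\mathcal D(Z_n)<1$. The set $Z_n$ is a finite union of subspaces containing the constants. Thus $r(u):=\mathrm{dist}(u,Z_n)$ is positively homogeneous, is unchanged by adding constants, and has $\mathbb Er>0$.

By Lemma A.1, choose $K,L\subset H$ such that $V_K-V_L$ is within $\eta$ of $\eta-r$ on $\mathbb S$. Then $V_K\ge V_L$ on $Z_n$. However, $\mathbb E[V_K-V_L]\le2\eta\,\mathbb E\|u\|-\mathbb Er<0$ for small $\eta$. For small $\epsilon$, the option sets $A=c+\epsilon L$ and $B=c+\epsilon K$ violate condition 4. Finally, when $n<d!$, every element of $Z_n$ has two equal entries, so $Z_n$ has Lebesgue measure zero. ∎

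**Proof of Proposition 4.4.** Use the chain constructed above, and enlarge its sets in order. Suppose $X_{t-1}$ has been fixed. Let $g:=V_{X_t}-V_{X_{t-1}}\in\mathcal G_n$, and choose $\eta>0$ with $g-\eta\in\mathcal G_n$. Within distance $\eta$ of each original point of $X_t$, add more than $|X_{t-1}|$ points of its convex hull. This is possible because $X_t$ is full-dimensional.

Suppose $g(\hat u)>\eta$. Then more than $|X_{t-1}|$ lotteries in $X_t$ are strictly better than every lottery in $X_{t-1}$. Let $q$ be the largest probability which the rule assigns to a lottery in $X_{t-1}$. If $q>0$, then $p(X_t)>|X_{t-1}|q\ge p(X_{t-1})$. If $q=0$, then $p(X_t)=1>p(X_{t-1})$.

For constant $u$, the rule is uniform and again prefers the larger set $X_t$. So only nonconstant $u$ with $\hat u\in\{g-\eta\le0\}$ can prefer $X_{t-1}$, and all others prefer $X_t$. The permutations witnessing $g-\eta\in\mathcal G_n$ therefore satisfy Definition 3.2. ∎

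**Proof of Theorem 4.5.** Let $h:=V_B-V_A$ and $\bar h:=\frac1{d!}\sum_\phi h\circ\phi$. Every exchangeable prior is a mixture of uniform distributions on orbits. The hypothesis of item 3 is therefore equivalent to $\bar h\ge0$.

The uniform distribution on an orbit is fixed by $S_d$, so it cannot prefer $A$ under a tendency from $A$ to $B$. This proves $3\Rightarrow2$. Simple retargetability implies a 1-fold tendency, which proves $2\Rightarrow1$.

For $1\Rightarrow3$, let $\mathcal G$ consist of the $g\in C(\mathbb S)$ such that $g+g\circ\tau>0$ for some transposition $\tau$. This family is admissible. If $g=V_Y-V_X\in\mathcal G$ and $\mathbb E_{\mathcal D}g<0$, then $\mathbb E_{\tau\mathcal D}g\ge-\mathbb E_{\mathcal D}g>0$. Hence $f$ is simply retargetable from $X$ to $Y$.

First suppose that $\bar h>0$ on $\mathbb S$, that $A\subset\Delta^\circ$, and that $B$ is full-dimensional. Write each $\phi$ as a product $\tau_1\cdots\tau_r$ of transpositions. Then
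$$h-h\circ\phi=\sum_{j=1}^r(h_j-h_j\circ\tau_j),\qquad h_j:=h\circ\tau_1\cdots\tau_{j-1}.$$
Averaging over $\phi$ gives $h=\bar h+o_1+\dots+o_k$, where each $o_i$ changes sign under some transposition. Each $\bar h/k+o_i$ lies in $\mathcal G$, so Lemma A.2 gives $\Pi(A)\le\Pi(B)$.

For arbitrary $A,B$ with $\bar h\ge0$, equation (1) shows that this argument applies to $A_\epsilon,B_\epsilon$. Let $\epsilon\to0$. ∎

## Appendix B Bounds on the power lost in one step

### B.1 Upper bounds

Fix an exchangeable prior. Centering $u$ does not change power, so assume that $u\in H$. Exchangeability then gives $\mathbb Eu=0$. Write
$$C:=A\cup B,\qquad w:=V_C-V_B,\qquad P:=\mathbb EV_C(u),\qquad\ell:=\mathbb Ew(u).$$
The function $w$ is nonnegative, and it is positive exactly when $u$ prefers $A$. The powers of $C$ and $B$ are $P$ and $P-\ell$, so $0\le\ell\le P$. We must bound $\ell/P$, and may assume $P>0$.

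Let $a(u)$ be the first optimal lottery for $u$ in a fixed ordering of $C$. Define the regret
$$R(u,v):=V_C(v)-a(u)^\top v\ge0.$$
It is positively homogeneous in $v$. For each fixed $u$, we have $\mathbb E_vR(u,v)=P$.

**Lemma B.1 (Regret controls perturbations of the loss).** For all $u,v_1,\dots,v_k$,
$$w\Big(u+\sum_jv_j\Big)\ge w(u)-\sum_jR(u,v_j).$$

*Proof.* Choosing $a(u)$ shows that $V_C(u+\sum_jv_j)\ge V_C(u)+\sum_ja(u)^\top v_j$. Subadditivity and $B\subseteq C$ give $V_B(u+\sum_jv_j)\le V_B(u)+\sum_jV_C(v_j)$. Subtract. ∎

**Proof of the bound in Theorem 5.1.** Let $\phi_1,\dots,\phi_n$ witness $A\to_nB$, and let $\phi_0=\mathrm{id}$. Define
$$w_i(u):=w(\phi_i^{-1}u),\qquad R_i(u,v):=R(\phi_i^{-1}u,\phi_i^{-1}v).$$
By Definition 3.2, at most one of $w_0,\dots,w_n$ is positive at any point. By exchangeability, $\mathbb Ew_i=\ell$ and $\mathbb E_vR_i(u,v)=P$.

Suppose $w_i(u)>0$ and $w_j(v)>0$, with $i\ne j$. For every $t>0$, Lemma B.1 gives
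$$w_i(u+tv)\ge w_i(u)-tR_i(u,v),\qquad w_j(u+tv)\ge tw_j(v)-R_j(v,u).$$
The right-hand sides cannot both be positive. Thus no $t$ lies strictly above $R_j(v,u)/w_j(v)$ and strictly below $w_i(u)/R_i(u,v)$, where the latter is $+\infty$ if its denominator vanishes. It follows that
$$R_i(u,v)\,R_j(v,u)\ge w_i(u)\,w_j(v).$$
The inequality of arithmetic and geometric means now gives
$$w_i(u)R_i(u,v)+w_j(v)R_j(v,u)\ge2w_i(u)w_j(v).$$

Consequently, for all $u$ and $v$,
$$\sum_iw_i(u)R_i(u,v)+\sum_jw_j(v)R_j(v,u)\ge2\sum_{i\ne j}w_i(u)w_j(v),\tag{2}$$
because every term is nonnegative and at most one term on the right is nonzero. Take expectations in (2) over independent $u$ and $v$. This gives $2(n+1)\ell P\ge2n(n+1)\ell^2$, and so $\ell\le P/n$. ∎

For the next two proofs, let $\delta:=1/(n+1)$. Under an $n$-fold tendency, $w$ is positive on at most a $\delta$ fraction of each orbit. Therefore,
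$$\Pr(w(y)>0)\le\delta\quad\text{for every exchangeable random vector }y.\tag{3}$$

**Proof of the bound in Theorem 5.3.** The claim is linear in the prior, so assume that $u$ is uniform on the orbit of some $u_0\in H$.

*Tail bound.* Let $q_k:=\Pr(w(u)>4kP)$ for $k\ge1$. Draw independent copies $v_1,\dots,v_k$ of $u$. Let $E_i$ be the event that
$$w(v_i)>4kP,\qquad\sum_{j\ne i}R(v_i,v_j)\le4kP,\qquad\sum_{j\ne i}w(v_j)\le4kP.$$
Given $v_i$, each of the two sums has mean at most $kP$. By Markov's inequality, each exceeds $4kP$ with probability at most $1/4$. Hence $\Pr(E_i)\ge q_k/2$.

The first and third conditions make the events $E_i$ disjoint. On each of them, Lemma B.1 gives $w(\sum_jv_j)>0$. Since $\sum_jv_j$ is exchangeable, (3) yields $q_k\le2\delta/k$.

*Range bound.* Choose $a,b\in C$ at maximal distance, and let $z:=a-b\in H$. Then $w(u)\le\|z\|\|u_0\|$. By exchangeability, $\mathbb E[uu^\top]$ is $\|u_0\|^2/(d-1)$ times the projection onto $H$. Therefore,
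$$P\ge\mathbb E\max(a^\top u,b^\top u)=\tfrac12\mathbb E|z^\top u|\ge\frac{\mathbb E(z^\top u)^2}{2\|z\|\|u_0\|}=\frac{\|z\|\|u_0\|}{2(d-1)}.$$
Thus $w(u)\le2(d-1)P$, and $q_k=0$ for $k\ge d/2$.

Combining the two bounds with (3),
$$\ell\le4P\Big(\delta+\sum_{1\le k<d/2}\frac{2\delta}k\Big)\le4P\delta\Big(3+2\ln\frac d2\Big)\le8P\delta(1+\ln d).\qquad∎$$

**Proof of the bound in Theorem 5.4.** The law $\mu$ of the centered utility function is symmetric about zero. It is a linear image of $\mathcal D$, so it is log-concave: $\mu((1-s)S+sT)\ge\mu(S)^{1-s}\mu(T)^s$.

Let $T:=\{v:V_C(v)+V_C(-v)\le4P\}$. The function $V_C(v)+V_C(-v)$ is nonnegative with mean $2P$, so $\mu(T)\ge1/2$. Moreover, $R(u,v)\le4P$ for all $u$ and all $v\in T$.

For $t>0$, let $S_t:=\{w>t\}$ and $s:=t/(t+4P)$. If $u\in S_t$ and $v\in T$, then Lemma B.1 gives
$$w((1-s)u+sv)>(1-s)t-4sP=0.$$
By (3) and log-concavity, $\delta\ge\mu(S_t)^{1-s}2^{-s}$. Equivalently, $\mu(S_t)\le\delta(2\delta)^{t/(4P)}$. Integrating over $t$ gives $\ell\le4P\delta/\ln(1/(2\delta))$. ∎

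### B.2 Matching examples

We generalize the rooms of Section 2. For $2\le r\le d$ and $\lambda\in[\frac12,1]^r$, let
$$X_\lambda:=\{\lambda_ie_i+(1-\lambda_i)e_j:\ i,j\le r,\ i\ne j\}.$$
Let $u_{(1)}\ge u_{(2)}$ be the two largest of $u_1,\dots,u_r$, and let $i^*$ attain the largest. Every lottery with a target other than $i^*$ gives $i^*$ probability at most $1/2$. Hence
$$V_{X_\lambda}(u)=u_{(2)}+\lambda_{i^*}\big(u_{(1)}-u_{(2)}\big).\tag{4}$$

Suppose $\lambda_i'>\lambda_i$ for all $i\ne k$. By (4), any $u$ which prefers $X_\lambda$ to $X_{\lambda'}$ has unique favorite $k$ among the first $r$ outcomes. The transposition $(k\ i)$ makes $i$ its unique favorite, after which it prefers $X_{\lambda'}$. Thus $X_\lambda\to_{r-1}X_{\lambda'}$.

Equation (4) also shows that $X_\lambda$ has power $(\sum_i\lambda_i-1)/d$ under the indicator prior.

**Sharpness of Theorem 5.1.** Let $r=n+1$, and take
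$$A:=X_{(1,\frac12,\dots,\frac12)},\qquad B:=X_{(\frac12+\eta,\dots,\frac12+\eta)}.\tag{5}$$
Then $A\to_nB$. Under the indicator prior, their powers are $n/(2d)$ and $(n-1+2(n+1)\eta)/(2d)$. The ratio of the second to the first tends to $1-1/n$ as $\eta\to0$. ∎

**Proof of Corollary 5.2.** By Theorem 5.1, halving power in $m$ steps requires $(1-1/n)^m\le1/2$. Since $\ln\frac n{n-1}\le\frac1{n-1}$, this forces $m\ge(n-1)\ln2$.

For the example, let $r=d=n+1$ and start with every $\lambda_i=1-d\eta$. At step $k=1,\dots,d$, reset $\lambda_k$ to $1/2$ and raise every other entry by $\eta$. For small $\eta$, the entries stay in $[\frac12,1]$, and each step is uniformly $n$-retargetable. As $\eta\to0$, the ratio of final to initial power tends to $(d-2)/(2d-2)<1/2$. ∎

**Sharpness of Theorem 5.3.** Let $\delta:=1/(n+1)$ and $K:=\{\sum_{s\in S}(e_s-c):S\subseteq\{1,\dots,d\}\}$. On $H$, we have $V_K(u)=\sum_s\max(u_s,0)$. Define
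$$A:=(c+\rho K)\cup\Big\{c+\rho\,\frac{\delta d}{i}(e_i-c):1\le i\le d\Big\},\qquad B:=c+(1+\eta)\rho K,$$
where $0<\eta<1$ and $\rho>0$ is small enough that all these vectors are lotteries.

Fix a nonzero $u\in H$ and permute it uniformly at random. The permuted vector prefers $B$ unless some positive entry $u_s$ lands at a position $i<\delta d\,u_s/V_K(u)$. For each $s$, this has probability at most $\delta u_s/V_K(u)$. These bounds sum to $\delta$. Since constant utility functions are indifferent, there is an $n$-fold tendency from $A$ to $B$.

At the centered indicator $u=e_i-c$,
$$V_A(u)=\rho\Big(1-\frac1d\Big)\max\Big\{1,\frac{\delta d}i\Big\},\qquad V_B(u)=(1+\eta)\rho\Big(1-\frac1d\Big).$$
Averaging over $i$ gives
$$(1+\eta)\frac{\mathrm{Power}_{\mathcal D}(A)}{\mathrm{Power}_{\mathcal D}(B)}=1+\frac1d\sum_{i\le\delta d}\Big(\frac{\delta d}i-1\Big)>1+\delta\big(\ln(\delta d)-1\big).$$
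When $d\ge8(n+1)^2$, we have $\ln(\delta d)-1\ge\frac12\ln d$. Taking $\eta$ small proves the claim. ∎

**Sharpness of Theorem 5.4.** Use (5) with $d=n+1$, $\eta=1/(4d)$, and the standard Gaussian prior. By (4),
$$\mathrm{Power}_{\mathcal D}(A)-\mathrm{Power}_{\mathcal D}(B)=\frac{\mathbb E[u_{(1)}-u_{(2)}]}{4d},\qquad\mathrm{Power}_{\mathcal D}(A\cup B)\le\mathbb Eu_{(1)}\le\sqrt{2\ln d}.$$

Let $Q$ be the standard Gaussian upper tail function. Integrating the probability that exactly one entry exceeds $t$ gives
$$\mathbb E[u_{(1)}-u_{(2)}]=\int_{\mathbb R}d\,Q(t)\,(1-Q(t))^{d-1}\,\mathrm dt.$$
The integrand is at least $1/(2e)$ on the interval where $1/(2d)\le Q(t)\le1/d$. This interval lies in $[0,\sqrt{2\ln d}]$, and $-(\ln Q)'(t)\le1+t$ for $t\ge0$. Its length is therefore at least $\ln2/(1+\sqrt{2\ln d})$. Hence the relative loss is at least a positive absolute constant times $1/(d\ln d)$. ∎
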